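# Bounded Persistent Homology Controls the Surface Area of a Shape Exactly up to Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability theory of the smooth Euler characteristic transform rests on a sample space of shapes that lie in a fixed ball and have boundedly many persistence bars in every direction. In this article, we determine which measures of size are bounded by this topological condition. In $\mathbb R^d$, the $k$-th intrinsic volume is bounded on the sample space if and only if $k\le 2$ or $k=d$. Surface area is bounded if and only if $d\le3$. The upper bounds apply to the total Betti numbers of sections of arbitrary compact definable sets. For the converse, we construct polyhedral balls in the unit ball of $\mathbb R^4$ that have at most two bars in every direction and arbitrarily large surface area, whereas one bar forces convexity. The construction also yields smooth 3-spheres of arbitrarily large volume in the unit ball on which no Morse height function has more than six critical points.

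## 1 Introduction

Topological transforms describe a shape through the topology of its intersections with half-spaces. To treat such a transform as a random variable, one needs a sample space of shapes. Meng et al. (2022) proposed the space $\mathcal S^M_{R,d}$ of compact definable subsets of a ball whose persistence diagrams have a bounded number of points, uniformly over directions. From this bound they derived the Hölder continuity, the moments, and the Karhunen–Loève expansion of the smooth Euler characteristic transform (SECT).

In this paper, we study the geometry of the shapes in that space. We make three contributions: (i) we show that the number of bars controls the average topology of sections of codimension at most two; (ii) we show that this control fails completely in codimension three, already for two bars; and (iii) we identify all the intrinsic volumes that are bounded on $\mathcal S^M_{R,d}$.

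### 1.1 A Motivating Geometric Question

A convex body has one bar in each direction, and its surface area is at most that of any ball containing it. The obvious ways to fit more area into a ball are to add wrinkles, folds, or layers, and each of these creates bars. This suggests the following question: *If a shape in the unit ball has few bars in every direction, must its surface area be bounded?* In statistical terms: *Does every random shape in $\mathcal S^M_{R,d}$ have finite expected surface area?*

The answer is yes for planar and spatial shapes. It is no from dimension four on. The counterexample can be read as a convex solid in $\mathbb R^3$ that changes over time.

### 1.2 Overview of Topological Transforms and Curvature Inequalities

Turner et al. (2014) introduced the persistent homology transform and the Euler characteristic transform (ECT), and Crawford et al. (2020) introduced the SECT. These transforms are injective (Ghrist et al., 2018; Curry et al., 2022) by the inversion formula of Schapira (1995). They therefore determine the area of a shape, but injectivity gives no estimate for it.

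The first intrinsic volume is an integral of the ECT, by Crofton's formula. Cohen-Steiner and Edelsbrunner (2007) combined this kind of identity with the stability of persistence to compare lengths of curves and total mean curvatures of surfaces. Gacías Franco (2026) developed it for the perimeter of planar definable sets. Higher intrinsic volumes, and the related Vitushkin variations, can be bounded in terms of the degrees of defining polynomials (Yomdin and Comte, 2004). That argument works because a degree bound passes to all affine sections. A bound on bars concerns only half-spaces.

The closest classical results concern total absolute curvature, which is proportional to the average number of critical points of a height function (Chern and Lashof, 1957). It bounds the length of a closed curve in a ball (Fáry, 1950). By an inequality of Burago, it also bounds the area of a closed surface in a ball (Burago and Zalgaller, 1988, Chapter 1). For smooth closed curves and surfaces in $\mathbb R^3$, the positive answer to our question follows from these inequalities. We know of no earlier answer in higher dimensions.

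### 1.3 Overview of Contributions and Paper Organization

Our upper bound allows singular shapes in any ambient dimension and controls all Betti numbers of the sections. Its proof applies sheaf cohomology to an incidence space of the kind used by Schapira (1995).

The main contribution is the counterexample. The difficulty is to limit the number of bars in every direction, since a bound on average is not enough. We use convex hulls of points that move along parallel lines, as in the shadow systems of Rogers and Shephard (1958), but with variable speeds. We repeatedly replace a velocity by a rapid alternation of two velocities with the same mean. This device is known as lamination, and it was used to disprove $L^1$ estimates by Conti et al. (2005). The new ingredient is a cycle of such splittings that increases the swept volume by a fixed factor and creates no bar.

Section 2 fixes the notation. Section 3 gives the upper bounds, and Section 4 gives the construction. Section 5 applies both to the sample space, and Section 6 concludes. The proofs are in the Appendix.

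## 2 Notations and Mathematical Preparations

**Shapes and Barcodes.** Fix an o-minimal structure containing the semialgebraic sets (van den Dries, 1998). A *shape* is a compact definable set $K\subseteq\mathbb R^d$. For $\nu\in\mathbb S^{d-1}$ and $t\in\mathbb R$, put
$$K^\nu_t=\{x\in K: x\cdot\nu\le t\}.$$
Homology and cohomology have coefficients in $\mathbb Z_2$, and $\beta(X)$ denotes the sum of the Betti numbers of $X$.

The persistence module $t\mapsto H_j(K^\nu_t)$ has finitely many bars, each of the form $[a,b)$ with $a<b\le\infty$. Let $N_j(K,\nu)$ be their number, counted with multiplicity, and let
$$N(K)=\sup_{\nu}\sum_j N_j(K,\nu).$$
Suppose $K$ lies in the open ball $B(0,R)$. The stability theorem (Cohen-Steiner et al., 2007) matches the barcodes in directions $\nu$ and $\nu'$ so that matched endpoints differ by at most $R\|\nu-\nu'\|$ and unmatched bars have length at most $2R\|\nu-\nu'\|$.

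The sample space of Meng et al. (2022, Condition 3.1) is
$$\mathcal S^M_{R,d}=\{\text{shapes }K\subseteq B(0,R):\ N_j(K,\nu)\le M/d\ \text{ for all } j,\nu\}.$$
Its members satisfy $N(K)\le M$. It contains a nonempty shape exactly when $M\ge d$. It carries the metric
$$\rho(K,K')=\sup_\nu\Big(\int_{-R}^{R}\big|\chi(K^\nu_t)-\chi((K')^\nu_t)\big|^2dt\Big)^{1/2}.$$

**Measures of Size.** Let $\operatorname{vol}_k$ be $k$-dimensional Hausdorff measure, and let $dE$ be the invariant probability measure on the $k$-dimensional linear subspaces $E\subseteq\mathbb R^d$. Define
$$\begin{aligned}V_k(K)&=c_{d,k}\int\!\!\int_E\chi\big(K\cap(y+E^\perp)\big)\,dy\,dE,\\ W_k(K)&=c_{d,k}\int\!\!\int_E\beta\big(K\cap(y+E^\perp)\big)\,dy\,dE.\end{aligned}\tag{2.1}$$
The constant $c_{d,k}$ gives the value $1$ to a unit $k$-cube. For example, $c_{2,1}=\pi/2$ and $c_{3,2}=2$. The quantity $V_k$ is the $k$-th *intrinsic volume*, and $|V_k|\le W_k$. Replacing $\beta$ by the number of components gives the $k$-th Vitushkin variation, which is also at most $W_k$.

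We use the following standard facts (Bröcker and Kuppe, 2000; Schneider, 2014, Chapter 4).

(i) If $\dim K\le k$, then $V_k(K)=W_k(K)=\operatorname{vol}_k(K)$.

(ii) The intrinsic volumes of a polyhedron do not depend on the ambient dimension.

(iii) If a polyhedron $K\subseteq\mathbb R^d$ is the closure of its interior, then $V_{d-1}(K)=\frac12\operatorname{vol}_{d-1}(\partial K)$.

## 3 Sections of Codimension at Most Two

In this section, we bound the inner integral in Eq. (2.1) for each subspace $E$ separately.

**Theorem 3.1.** *Let $K\subseteq B(0,R)$ be a shape in $\mathbb R^d$ with $N(K)\le N$. Then $\beta(K)\le N$, and $\beta(K\cap H)\le 3N$ for every affine hyperplane $H$. For every two-dimensional linear subspace $E$,*
$$\int_E\beta\big(K\cap(y+E^\perp)\big)\,dy\le 11\pi NR^2.\tag{3.1}$$

To prove Eq. (3.1), we rotate a half-space about the flat $y+E^\perp$. The section of $K$ by this flat can have large homology only if the rotating half-space often passes through an endpoint of a bar. The endpoints are Lipschitz functions of the angle, so this happens boundedly often on average over $y$.

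**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, we have the following.*

*(i) For $k\le\min\{2,d\}$, $W_k(K)\le C_dNR^k$, where $C_d$ depends only on $d$. If $\dim K\le k$, the same bound holds for $\operatorname{vol}_k(K)$.*

*(ii) If $d=2$, then $\operatorname{vol}_1(\partial K)\le6\pi NR$. If $d=3$, then $\operatorname{vol}_2(\partial K)\le44\pi NR^2$.*

Unions of concentric spheres show that the linear dependence on $N$ is optimal.

## 4 Shapes with Two Bars and Large Area

A nonempty shape with $N(K)=1$ has the same ECT as its convex hull, so it is convex by injectivity. The next theorem shows that a second bar removes every bound on the area in $\mathbb R^4$. Put
$$P_0=\operatorname{conv}\{\pm(1,0),\pm(0,1)\},\qquad \Pi=P_0\times[-2,0]\times[0,1],\qquad Q=[-3,3]^4,$$
and take $R=7$ in the definition of $\rho$.

**Theorem 4.1.** *For every $A>0$ and $0<\varepsilon<1$, there is a polyhedron $K\subseteq\operatorname{int}Q$, homeomorphic to a closed 4-ball, such that*
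$$\operatorname{vol}_3(\partial K)>A,\qquad \rho(K,\Pi)\le3\sqrt\varepsilon,$$
*and the following hold in every direction $\nu\in\mathbb S^3$.*

*(i) $K$ has at most two bars, and they have degree $0$.*

*(ii) The shell $Q\setminus\operatorname{int}K$ has at most one bar in each degree.*

*(iii) The sphere $\partial K$ has at most four bars.*

In particular, the area can tend to infinity along a sequence of two-bar shapes that converges in $\rho$ to a convex prism.

**Motions.** The slices of $K$ will be convex bodies with a moving roof. Call a continuous piecewise affine function on $[0,1]$ a *valley* if it has no zero slope and no local maximum in $(0,1)$. Equivalently, it decreases strictly on some interval $[0,s^*]$ and increases strictly on $[s^*,1]$, where $s^*\in[0,1]$.

**Definition 4.1.** A *motion* is a family $(u_s)_{s\in[0,1]}$ of concave piecewise affine functions on $P_0$ with the following property. There are constants $0<c\le C$ such that, for every $\xi\in\mathbb R^2$, the function
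$$s\longmapsto f(s,\xi)=\max_{x\in P_0}\{x\cdot\xi+u_s(x)\}$$
is a valley whose slopes have absolute values in $[c,C]$.

A *plate* of the motion is a triple $(I,P,\ell)$, where $I\subseteq[0,1]$ is a closed interval of positive length, $P\subseteq P_0$ is a convex polygon with nonempty interior, and $\ell$ is a linear function on $\mathbb R^2$. We require that, for some affine function $a$,
$$u_s=a+s\ell\quad\text{on }P,\ \text{ for all }s\in I.$$

Thus each supporting plane of the roof falls and then rises. A plate is a flat part of the roof moving with vertical velocity $\ell$. Replacing $P$ by a smaller polygon gives another plate. The next lemma lets us change the velocity, provided that no vertex reverses its direction.

**Lemma 4.1.** *Let $(I,P,\ell)$ be a plate of a motion $u$. Suppose $\ell=p_1\ell_1+p_2\ell_2$, where $p_1,p_2>0$, $p_1+p_2=1$, and the linear functions $\ell_1,\ell_2$ satisfy*
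$$\ell_1(v)\,\ell_2(v)>0\quad\text{at every vertex }v\text{ of }P.$$
*For every $\eta\in(0,1)$, there is a motion $\tilde u$ such that:*

*(i) $u_s\le\tilde u_s\le u_s+\eta$ for all $s$, and $\tilde u_s=u_s$ for $s\notin\operatorname{int}I$;*

*(ii) $I$ contains finitely many non-overlapping intervals $J$, each carrying a plate $(J,P,\ell_1)$ or $(J,P,\ell_2)$ of $\tilde u$, and those with velocity $\ell_i$ have total length $(1-\eta)p_i|I|$.*

We alternate this lemma with shrinking the plate. Cutting two opposite corners off a parallelogram allows the zero line of the velocity to tilt without crossing a vertex. The gain in speed outweighs the loss of area, and the resulting cycle can be repeated indefinitely.

**Lemma 4.2.** *For all $A,\varepsilon>0$, there are a motion with $|u_s|\le\varepsilon$ and times $0=s_0<\dots<s_n=1$ such that*
$$\sum_{j=1}^n\int_{P_0}|u_{s_j}-u_{s_{j-1}}|\,dx>A.$$

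**From Motions to Shapes.** Given the motion in Lemma 4.2, define the convex polytopes
$$L_j=\{(x,z)\in P_0\times\mathbb R:\ -2\le z\le u_{s_j}(x)\}.$$
For levels $0=r_0<\dots<r_n=1$ with rapidly increasing gaps, the shape in Theorem 4.1 is
$$K=\bigcup_{j=1}^n\operatorname{conv}\Big((L_{j-1}\times\{r_{j-1}\})\cup(L_j\times\{r_j\})\Big).\tag{4.1}$$
The volume swept by the roof bounds the area of $\partial K$ from below. The valley property controls the directions orthogonal to the last axis, and the choice of gaps controls the remaining directions.

The construction survives smoothing.

**Theorem 4.2.** *For every $A>0$, the unit ball of $\mathbb R^4$ contains a smoothly embedded 3-sphere $\Sigma$ with $\operatorname{vol}_3(\Sigma)>A$ on which every Morse height function has at most six critical points.*

The total absolute curvature of $\Sigma$ is at most three times that of a round sphere. Hence the inequalities of Fáry and Burago have no analogue for 3-manifolds, even if the average number of critical points is replaced by the maximum.

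## 5 Geometry of Random Shapes in the Sample Space

We now combine Sections 3 and 4. The shell in Theorem 4.1(ii) lets us treat every $M$ for which the sample space contains a nonempty shape.

**Theorem 5.1.** *Let $R>0$, $M\ge d$, and $0\le k\le d$. The following are equivalent:*

*(a) $W_k$ is bounded on $\mathcal S^M_{R,d}$;*

*(b) $V_k$ is bounded on $\mathcal S^M_{R,d}$;*

*(c) $k\le2$ or $k=d$.*

The next corollary answers the questions in Section 1.1.

**Corollary 5.1.** *Let $R>0$ and $M\ge d\ge2$.*

*(i) If $d\le3$, surface area is bounded on $\mathcal S^M_{R,d}$, and the indicator functions of its members form a relatively compact subset of $L^1(\mathbb R^d)$.*

*(ii) If $d\ge4$, there is a distribution on $\mathcal S^M_{R,d}$, concentrated on countably many polyhedra, with $\mathbb E\operatorname{vol}_{d-1}(\partial K)=\infty$.*

## 6 Conclusions and Discussions

A uniform bound on directional persistent homology controls sections of codimension at most two. For outlines and for surfaces in $\mathbb R^3$, the condition of Meng et al. (2022) therefore bounds the perimeter or area, and no separate moment assumption on these quantities is needed. For shapes in space-time and in higher dimensions, such an assumption is an additional restriction. The counterexample is minimal both in its dimension and in its number of bars.

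Two questions remain open. We do not know how fast the area of a two-bar polyhedron can grow with its number of vertices. We also do not know whether the compactness in Corollary 5.1(i) persists for $d\ge4$.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Every sublevel set, including $K$, has total Betti number at most $N$. The Mayer–Vietoris sequence for the two closed sides of $H$ then gives $\beta(K\cap H)\le3N$.

It remains to prove Eq. (3.1). Let $\mathbb S^1$ be the unit circle of $E$. For $e,e'\in\mathbb S^1$, we have $K^e_t\subseteq K^{e'}_{t+R\|e-e'\|}$. Let $m(e,t)$ be the number of bar endpoints equal to $t$ in direction $e$, summed over degrees. Then $\sum_t m(e,t)\le2N$. Let $D$ be the closure of $\{m>0\}$ in $\mathbb S^1\times\mathbb R$.

The *defect* of an inclusion is the sum of the dimensions of the kernel and cokernel of the induced map on total cohomology. We call an inclusion *trivial* if its defect is zero.

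**Step 1: points outside $D$.** Suppose $(e,t)\notin D$. For small $\epsilon>0$ and all $(e',t')$ sufficiently close to $(e,t)$, we have
$$K^e_{t-\epsilon}\subseteq K^{e'}_{t'}\subseteq K^e_{t+\epsilon}\subseteq K^{e'}_{t+2\epsilon}.$$
Both composites of two consecutive inclusions are trivial, so the middle inclusion is trivial. It follows that every inclusion between two sublevel sets with parameters near $(e,t)$ is trivial.

**Step 2: the structure of $D$.** Apply definable triviality and $C^1$ cell decomposition (van den Dries, 1998, Chapters 9 and 7) to the map
$$K\times\mathbb S^1\to\mathbb S^1\times\mathbb R,\qquad (x,e)\mapsto(e,x\cdot e).$$
After removing finitely many points from $\mathbb S^1$, we obtain finitely many disjoint $C^1$ graphs $t=g(e)$ over each remaining arc, and the map is a product over each complementary band. No bar endpoint lies in a band.

Let $(e,t)$ lie on the graph of $g$. Take $\epsilon$ so small that no other graph meets $\{e\}\times[t-\epsilon,t+\epsilon]$. For $e'$ near $e$ and $\delta=R\|e-e'\|$, consider
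$$K^{e'}_{t-\epsilon-\delta}\subseteq K^e_{t-\epsilon}\subseteq K^e_{t+\epsilon}\subseteq K^{e'}_{t+\epsilon+\delta}.\tag{A.1}$$
The outer inclusions are trivial by Step 1. The middle inclusion has defect $m(e,t)$, and the composite has defect $m(e',g(e'))$. Hence $m$ has a constant value $m_g$ on each graph.

Discard the graphs with $m_g=0$. On each remaining graph, the stability theorem gives $|g'|\le R$, where the derivative is taken with respect to the angle. These graphs therefore have limits at the ends of their arcs. So $D$ is their union together with a finite set.

**Step 3: counting crossings.** For $y\in E$, put
$$n(y)=\sum_g m_g\,\#\{e:\ g(e)=y\cdot e\}.$$
Write $e_\theta=(\cos\theta,\sin\theta)$ and $e_\theta^\perp=(-\sin\theta,\cos\theta)$. The solutions of $g(e_\theta)=y\cdot e_\theta$ correspond to the preimages of $y$ under
$$(\theta,\zeta)\mapsto g(e_\theta)e_\theta+\zeta e_\theta^\perp.$$
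This map has absolute Jacobian $|g'-\zeta|$, and $\int_{-R}^R|g'-\zeta|\,d\zeta\le2R^2$. The area formula gives
$$\int_{\|y\|<R}n(y)\,dy\le 2N\cdot2\pi\cdot2R^2=8\pi NR^2.\tag{A.2}$$
Hence, for almost every $y$ in this disc, the curve $t=y\cdot e$ meets $D$ in finitely many points, all on the graphs. Fix such a $y$, and call the corresponding directions *crossings*.

**Step 4: the incidence space.** Put
$$K_y=K\cap(y+E^\perp),\qquad Z=\{(x,e)\in K\times\mathbb S^1:(x-y)\cdot e\le0\}.$$
We use proper base change and the Leray spectral sequence (Bredon, 1997, Chapter IV) for both projections of $Z$.

The projection $Z\to K$ is a trivial circle bundle over $K_y$, and its other fibers are closed half-circles. Its spectral sequence has two rows, $H^i(K)$ and $H^i(K_y)$. This gives exact sequences
$$H^{i+1}(Z)\to H^i(K_y)\to H^{i+2}(K).$$
Therefore
$$\beta(K_y)\le\beta(Z)+N.\tag{A.3}$$

For the projection $q:Z\to\mathbb S^1$, let $\mathcal G=\bigoplus_jR^jq_*\mathbb Z_2$. Write $t=y\cdot e$ and $t'=y\cdot e'$. The stalk of $\mathcal G$ at $e$ is $H^*(K^e_t)=H^*(K^e_{t+\epsilon})$ for small $\epsilon$. A germ at $e$ restricts to a nearby $e'$ through the inclusion
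$$K^{e'}_{t'}\subseteq K^e_{t+\epsilon}.\tag{A.4}$$
By Step 1, $\mathcal G$ is locally constant away from the crossings.

Suppose $e$ is a crossing and $e'\ne e$ is nearby. If $t'>g(e')$, both sets in Eq. (A.4) include trivially into the last set in Eq. (A.1), so (A.4) is trivial. If $t'<g(e')$, the first set in Eq. (A.1) includes trivially into $K^{e'}_{t'}$, so (A.4) has defect $m_g$.

Orient the circle. For each crossing $e$, let $\gamma_e$ be the restriction map from $\mathcal G_e$ to the preceding arc. Write $h^i=\dim H^i(\mathbb S^1,\mathcal G)$, and follow a global section around the circle from a point that is not a crossing. Its initial value lies in a space of dimension at most $N$. Its value on an arc determines its germ at the next crossing $e$ modulo $\ker\gamma_e$, and this germ determines its value on the following arc. Thus
$$h^0\le N+\sum_e\dim\ker\gamma_e.$$
Computing the Euler characteristic from points and arcs gives
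$$h^0-h^1=\sum_e(\dim\ker\gamma_e-\dim\operatorname{coker}\gamma_e).$$
Consequently,
$$\beta(Z)\le h^0+h^1\le2N+\sum_e(\dim\ker\gamma_e+\dim\operatorname{coker}\gamma_e)\le2N+n(y).$$

By Eq. (A.3), $\beta(K_y)\le3N+n(y)$. The section $K_y$ is empty for $\|y\|\ge R$, so Eq. (A.2) yields Eq. (3.1). $\square$

### A.2 Proof of Corollary 3.1

Part (i) follows by integrating the bounds of Theorem 3.1. For $k=1$, the inner integral defining $W_1$ is at most $6NR$.

For part (ii), fix a direction and take a cell decomposition adapted to $K$ with this direction as the last coordinate. Let $L$ be a line lying over an open cell of the base. A point interior to $K\cap L$ in $L$ lies either in a band contained in $K$ or on a graph between two such bands. In both cases it is interior to $K$. Hence $\partial K\cap L$ has at most $2\beta(K\cap L)$ points.

This holds for almost every line in the chosen direction. Since $\dim\partial K\le d-1$, we obtain
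$$\operatorname{vol}_{d-1}(\partial K)=W_{d-1}(\partial K)\le2W_{d-1}(K).$$
The stated constants follow from $c_{2,1}=\pi/2$ and $c_{3,2}=2$. $\square$

### A.3 Proof of Lemma 4.1

Write $u_s=a+s\ell$ on $P$ for $s\in I$. Since $u_s$ is concave and $P$ has nonempty interior,
$$u_s\le a+s\ell\quad\text{on }P_0,\ \text{ for }s\in I.\tag{A.5}$$
Let $\mu>0$ be the minimum of $|\ell(v)|$ over the vertices of $P$. Let $I'$ be the interval concentric with $I$ of length $(1-\eta)|I|$.

Let $b:I\to\mathbb R$ equal $\delta$ on $I'$, equal $-\delta$ at the endpoints of $I$, and be affine on the two remaining intervals. Choose $0<\delta\le\eta/2$ so small that $|b'|<\mu$.

Divide $I'$ into equal periods, and divide each period into two parts in the proportions $p_1:p_2$. Define linear functions $\psi_s$, continuous in $s$, by setting $\psi_s=0$ outside $I'$ and $\partial_s\psi_s=\ell_i-\ell$ on the $i$-th part of each period. Then $\psi_s$ vanishes at the ends of every period. With sufficiently many periods, $|\psi_s|\le\delta$ on $P_0$. Put
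$$\lambda_s=a+s\ell+b(s)+\psi_s.$$

For $s\in I$, let $\tilde u_s$ be the least concave function on $P_0$ that is at least $u_s$ on $P_0$ and at least $\lambda_s$ on $P$. It is piecewise affine. Since $u_s+2\delta$ is such a majorant, $\tilde u_s\le u_s+\eta$. Near the endpoints of $I$, we have $\lambda_s<u_s$ on $P$, so $\tilde u_s=u_s$. Setting $\tilde u_s=u_s$ outside $I$ gives (i).

To see that $\tilde u$ is a motion, observe that for $s\in I$,
$$\tilde f(s,\xi)=\max\Big\{f(s,\xi),\ \max_{v}\big(v\cdot\xi+\lambda_s(v)\big)\Big\},$$
where $v$ runs over the vertices of $P$. The slopes of $s\mapsto\lambda_s(v)$ are $\ell_1(v)$, $\ell_2(v)$, and the two values of $\ell(v)+b'$ outside $I'$. All are nonzero and have the sign of $\ell(v)$, so this function is strictly monotone.

If a finite maximum of functions has a local maximum at a point, then so does each function attaining the maximum there. Hence $\tilde f(\cdot,\xi)$ has no local maximum in $\operatorname{int}I$. Near every other time it equals $f(\cdot,\xi)$. Its new slopes belong to a finite set of nonzero numbers that does not depend on $\xi$. Thus $\tilde u$ is a motion.

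Finally, let $s\in I'$. By Eq. (A.5), $\lambda_s\ge u_s$ on all of $P_0$. So $\lambda_s$ is itself an admissible concave majorant, and $\tilde u_s=\lambda_s$ on $P$. The parts of the periods are the intervals required in (ii). $\square$

### A.4 Proof of Lemma 4.2

Call a plate $(I,P,\ell)$ *standard* if $P=\operatorname{conv}\{\pm v_1,\pm v_2\}$ with $\ell(v_1),\ell(v_2)>0$. Its *weight* is
$$|I|\cdot\operatorname{vol}_2(P)\cdot\big(\ell(v_1)+\ell(v_2)\big).$$
We claim that an arbitrarily small change of the motion in $\operatorname{int}I$ produces finitely many standard plates, on non-overlapping subintervals of $I$, whose total weight is at least $11/10$ times the original weight.

Use coordinates $x=x_1v_1+x_2v_2$, and put $S=\ell(v_1)+\ell(v_2)$.

**Step 1: concentrating the velocity.** For small $\theta>0$, the function $\ell$ is a proper convex combination of
$$S\big((1-\theta)x_1+\theta x_2\big)\quad\text{and}\quad S\big(\theta x_1+(1-\theta)x_2\big).$$
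Both are positive at $v_1$ and $v_2$, so Lemma 4.1 applies. It multiplies the total weight by $1-\eta$. After exchanging the names $v_1$ and $v_2$ where necessary, each new plate has velocity
$$\ell=S\big((1-\theta)x_1+\theta x_2\big).$$

**Step 2: cutting and tilting.** On each new plate, put $v_\pm=\frac14v_1\pm\frac34v_2$. Shrink $P$ to the hexagon with vertices $\pm v_1,\pm v_+,\pm v_-$. Write $\ell=\frac12(\ell_++\ell_-)$, where $\ell_\pm=\ell\pm\frac3{10}Sx_2$. As $\theta\to0$,
$$\ell_\pm(v_1)\to S,\qquad \ell_\pm(v_\pm)\to\tfrac{19}{40}S,\qquad \ell_\pm(v_\mp)\to\tfrac1{40}S.$$
All these limits are positive, so Lemma 4.1 applies to the hexagon when $\theta$ is small.

**Step 3: returning to parallelograms.** On the plates with velocity $\ell_+$, shrink the hexagon to $\operatorname{conv}\{\pm v_1,\pm v_+\}$. On those with velocity $\ell_-$, shrink it to $\operatorname{conv}\{\pm v_1,\pm v_-\}$. These plates are standard and have area $\frac34\operatorname{vol}_2(P)$. As $\theta$ and the parameters $\eta$ tend to zero, the ratio of their total weight to the original weight tends to
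$$\frac34\Big(1+\frac{19}{40}\Big)=\frac{177}{160}>\frac{11}{10}.$$
This proves the claim.

**Step 4: iteration.** Start from $u_s(x)=s(x_1+x_2)$ in the usual coordinates of $\mathbb R^2$. Here $f(\cdot,\xi)$ is a maximum of affine functions with slopes $\pm1$, so $u$ is a motion. It has a standard plate on $[0,1]$ of weight $4$.

Apply the claim to every current plate, and repeat for $i$ rounds. Changes within one time interval do not affect the other plates. Choose all the parameters $\eta$ to have sum at most $1$. The resulting motion satisfies $|u_s|\le2$ and has standard plates, on non-overlapping intervals, of total weight at least $4(11/10)^i$.

For a standard plate, integration over the two triangles $\pm\operatorname{conv}\{0,v_1,v_2\}$ gives
$$\int_P|\ell|\,dx\ge\tfrac16\operatorname{vol}_2(P)\big(\ell(v_1)+\ell(v_2)\big).$$
Let the times $s_j$ be $0$, $1$, and the endpoints of the intervals of the final plates. Then
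$$\sum_j\int_{P_0}|u_{s_j}-u_{s_{j-1}}|\,dx\ge\tfrac23\,(11/10)^i.$$
A positive multiple of a motion is a motion. Multiply $u$ by $\varepsilon/2$ and take $i$ large. $\square$

### A.5 Proof of Theorem 4.1

Take the motion from Lemma 4.2, with slope bounds $c$ and $C$. Put
$$c'=c\min_j(s_j-s_{j-1}),\qquad\Lambda=5C/c'.$$
Set $r_0=0$ and $r_j-r_{j-1}=\kappa\Lambda^j$, with $\kappa>0$ chosen so that $r_n=1$. Define $K$ by Eq. (4.1).

The slice of $K$ at level $r=(1-\theta)r_{j-1}+\theta r_j$ is the Minkowski combination
$$L(r)=(1-\theta)L_{j-1}+\theta L_j.$$
These convex bodies vary continuously and contain $(0,0,-3/2)$ in their interiors. Radial rescaling within each slice shows that $K$ is a topological ball. Clearly $K\subseteq\operatorname{int}Q$.

**Step 1: area.** For almost every $w\in L_{j-1}\triangle L_j$, the open segment $\{w\}\times(r_{j-1},r_j)$ meets $\partial K$. Orthogonal projection does not increase $\operatorname{vol}_3$, so
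$$\operatorname{vol}_3(\partial K)\ge\sum_j\operatorname{vol}_3(L_{j-1}\triangle L_j)=\sum_j\int_{P_0}|u_{s_j}-u_{s_{j-1}}|\,dx>A.$$

**Step 2: support functions.** For $\omega=(\xi,\tau)\in\mathbb R^2\times\mathbb R$, put
$$h_j(\omega)=\max_{w\in L_j}w\cdot\omega,\qquad q_j=\Lambda^{-j}\big(h_j(\omega)-h_{j-1}(\omega)\big),\qquad\delta_j=q_{j+1}-q_j.$$
If $\tau\le0$, then $h_j(\omega)$ does not depend on $j$, and every $q_j$ is zero. If $\tau>0$, we claim that
$$\delta_{j+1}<\max\{\delta_j,0\}\qquad\text{for }1\le j\le n-2.\tag{A.6}$$

By homogeneity, assume $\tau=1$, so that $h_j(\omega)=f(s_j,\xi)$. Let $[s_{j_0-1},s_{j_0}]$ contain the minimum point of this valley. Then $|q_j|\le C\Lambda^{-j}$ for all $j$, and
$$q_j\le-c'\Lambda^{-j}\ \text{ for }j<j_0,\qquad q_j\ge c'\Lambda^{-j}\ \text{ for }j>j_0.$$
Hence $|q_i|\le|q_j|/5$ whenever $i>j$ and $j\ne j_0$. For $j<j_0$, this gives
$$\delta_{j+1}\le\tfrac25|q_j|<\tfrac45|q_j|\le\delta_j.$$
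For $j\ge j_0$, it gives $\delta_{j+1}<0$. This proves Eq. (A.6).

By Eq. (A.6), once the sequence $(q_j)$ stops increasing, it never increases again. So, for every $\omega$ and every real $\alpha$, the set $\{j:q_j>\alpha\}$ is an interval of integers, possibly empty.

Let $\phi(w,r)=w\cdot\omega+\sigma r$ be any nonzero linear function on $\mathbb R^4$, and put
$$F(r)=\max_{w\in L(r)}\phi(w,r).$$
The function $F$ is affine on each $[r_{j-1},r_j]$, with slope $q_j/\kappa+\sigma$. Therefore there are $0\le a\le b\le1$ such that
$$F\text{ is nonincreasing on }[0,a],\ \text{increasing on }[a,b],\ \text{and nonincreasing on }[b,1].\tag{A.7}$$

**Step 3: the bars of $K$.** Choose a maximizer of $w\cdot\omega$ in each $L_j$ and interpolate linearly. This gives a continuous choice of maximizer in $L(r)$. The slices of $K\cap\{\phi\ge t\}$ are convex, so they contract onto these maximizers. Hence the projection
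$$K\cap\{\phi\ge t\}\to\{F\ge t\}$$
is a homotopy equivalence, and these projections commute with inclusions.

By Eq. (A.7), $\{F\ge t\}$ has at most two components, each an interval containing $0$ or $b$. It has two exactly when $F(a)<t\le\min\{F(0),F(b)\}$. Taking $(\omega,\sigma)=-\nu$ proves (i).

For this $\phi$, the function $F$ is within $\varepsilon$ of the corresponding function for $\Pi$, which is affine. So the infinite bars of $K$ and $\Pi$ begin within $\varepsilon$ of each other, and the finite bar of $K$ has length at most $2\varepsilon$. Thus
$$\rho(K,\Pi)\le\sqrt\varepsilon+\sqrt{2\varepsilon}\le3\sqrt\varepsilon.$$

**Step 4: the bars of the shell.** Now take $(\omega,\sigma)=\nu$. Put $U=\operatorname{int}K$ and $Y=Q\setminus U$, and let subscripts denote conditions on $\phi$.

The open set $U_{>t}$ projects onto $\{r\in(0,1):F(r)>t\}$ with convex fibers. A partition of unity gives a section, so this projection is a homotopy equivalence. The set $U$ is contractible. By Eq. (A.7), the only nonzero groups $H_i(U,U_{>t})$ are therefore
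$$\begin{aligned}H_0(U,U_{>t})&=\mathbb Z_2&&\text{for }t\ge\max F,\\ H_1(U,U_{>t})&=\mathbb Z_2&&\text{for }F(a)\le t<\min\{F(0),F(b)\}.\end{aligned}$$
Within each range, the maps induced by inclusion are isomorphisms.

The set $Y_{\le t}$ is nonempty exactly when the convex set $Q_{\le t}$ is nonempty. In that case,
$$\widetilde H^j(Y_{\le t})\cong H^{j+1}(Q_{\le t},Y_{\le t})\cong H^{j+1}_c(U_{\le t})\cong H_{3-j}(U,U_{>t}).$$
The last isomorphism is duality for the closed subset $U_{\le t}$ of the 4-manifold $U$ (Spanier, 1966, Section 6.9). All three isomorphisms are natural in $t$. Hence $Y$ has one bar in degree $0$, none in degree $1$, at most one in degree $2$, and one in degree $3$. This proves (ii).

**Step 5: the bars of the boundary.** We have $Q=K\cup Y$ and $\partial K=K\cap Y$. Whenever $(\partial K)_{\le t}$ is nonempty, the Mayer–Vietoris sequence gives a natural isomorphism
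$$\widetilde H_j\big((\partial K)_{\le t}\big)\cong\widetilde H_j(K_{\le t})\oplus\widetilde H_j(Y_{\le t}).$$
The right side contributes at most three bars. Adding the infinite bar in degree $0$ proves (iii). $\square$

### A.6 Proof of Theorem 4.2

We keep the notation of Appendix A.5. It suffices to construct the spheres in $Q$ and then rescale by a fixed factor.

**Step 1: smoothing the slices.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$. Put $a_0=0$ and $a_j=a_{j-1}+(n-j)\Lambda^j$. For small $\eta>0$, replace $L_j$ by $L_j+\eta a_j\mathbb B$. For unit $\omega$, this lowers every $\delta_j$ by $\eta$. Hence Eq. (A.6) now holds for every $\omega\in\mathbb S^2$, including those with $\tau\le0$.

These inequalities are strict and $\mathbb S^2$ is compact, so they persist under small changes of the bodies in the Hausdorff metric. We may therefore assume that each $L_j$ is smooth with positive curvature (Schneider, 2014, Section 3.4).

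**Step 2: smoothing across slices.** Let $h(\omega,r)$ be the piecewise affine interpolation of the $h_j(\omega)$. Mollify it in $r$ near $r_1,\dots,r_{n-1}$ with an even nonnegative kernel of small support. Each $h(\cdot,r)$ is a convex combination of the $h_j$, so it is the support function of a smooth body with positive curvature. The derivative $\partial_rh(\omega,\cdot)$ passes monotonically from each value $q_j/\kappa$ to the next. It is thus nondecreasing and then nonincreasing.

The solid with these slices has smooth boundary except along the two edges at $r=0$ and $r=1$. Its end pieces are convex, because $h$ is affine in $r$ there. Near either edge, the solid is given by the maximum of two smooth convex defining functions with independent gradients. Replacing this maximum by a smooth convex regularized maximum rounds the edge, keeps the end piece convex, and changes the solid only near the edge.

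The boundary $\Sigma$ of the resulting solid is a smooth 3-sphere. Its slices at the levels $r_j$ bound bodies as close as we wish to the original $L_j$. Step 1 of Appendix A.5 therefore gives $\operatorname{vol}_3(\Sigma)>A$.

**Step 3: counting critical points.** Continue to write $h$ for the support functions of the slices. On the convex end pieces, $h(\omega,\cdot)$ is concave. It is also $C^1$ on $(0,1)$, since planar projections of smooth convex bodies have $C^1$ boundary. Hence $(0,1)$ splits into at most three intervals on which $\partial_rh(\omega,\cdot)$ is successively nonincreasing, nondecreasing, and nonincreasing.

Suppose the height function in direction $\nu$ is Morse. The two ends of $\Sigma$ are flat, so $\nu$ is a positive multiple of some $(\omega,\sigma)$ with $\|\omega\|=1$. At a level $r\in(0,1)$, a maximizer of $w\cdot\omega$ on the slice has outer normal proportional to $(\omega,-\partial_rh(\omega,r))$. The points with outer normal $\nu$ are therefore exactly these maximizers at the levels where $\partial_rh(\omega,r)=-\sigma$.

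These levels form at most three intervals, and the maximizers at each level form a convex set. There are only finitely many critical points, so at most three points have outer normal $\nu$. The same holds for $-\nu$, which gives at most six critical points. $\square$

### A.7 Proofs of Theorem 5.1 and Corollary 5.1

*Proof of Theorem 5.1.* Since $|V_k|\le W_k$, (a) implies (b). Corollary 3.1 and the identity $W_d=\operatorname{vol}_d$ show that (c) implies (a).

Suppose (c) fails, so that $3\le k\le d-1$. Take the shell $Y=Q\setminus\operatorname{int}K$ from Theorem 4.1, and put
$$X=Y\times[0,1]^{k-3}\subseteq\mathbb R^{k+1}\subseteq\mathbb R^d.$$
Given a height function, contract the cube linearly to a point where the function is smallest on the cube. This contraction preserves every sublevel set. If the function is nonconstant on the $\mathbb R^4$ factor, the barcode of $X$ is thus a reparametrized barcode of $Y$. Otherwise, it consists of one infinite bar in degree $0$ and one in degree $3$.

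In both cases, $X$ has at most one bar in each degree. Since $M\ge d$, scaling by a factor that depends only on $R$ and $k$ places $X$ in $\mathcal S^M_{R,d}$. Before scaling, with the boundary taken in $\mathbb R^{k+1}$,
$$V_k(X)=\tfrac12\operatorname{vol}_k(\partial X)\ge\tfrac12\operatorname{vol}_3(\partial K)>A/2.$$
As $A$ is arbitrary, (b) fails. $\square$

*Proof of Corollary 5.1.* For $d\le3$, Corollary 3.1 bounds $\operatorname{vol}_{d-1}(\partial K)$. This quantity bounds the total variation of the indicator function of $K$. The compact embedding of $BV$ into $L^1$ on a ball then gives (i).

For $d\ge4$, the preceding proof with $k=d-1$ provides polyhedra $X_i\in\mathcal S^M_{R,d}$ with $\operatorname{vol}_{d-1}(\partial X_i)\ge2^i$. Assigning probability $2^{-i}$ to $X_i$, for $i\ge1$, proves (ii). $\square$
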